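# The relaxation time of the Polya-Gamma Gibbs sampler is controlled by the asymmetry of the posterior

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi and Hobert (2013) proved that the Polya-Gamma Gibbs sampler for Bayesian logistic regression with a proper normal prior is uniformly ergodic. Their bound on its convergence rate, $\rho$, involves the sample size, the design matrix, the prior covariance, and a vector $s$ that vanishes exactly when the posterior is symmetric about the origin. We show that $\rho$ can be bounded in terms of $s$ alone. If $s=0$, then $\rho\le 2/(2+\pi)<0.39$ for every sample size, dimension, design and prior covariance. In general, $1/(1-\rho)\le C(1+D)\le C(1+s^Ts)$, where $C$ is an absolute constant and $2D$ is the Kullback-Leibler divergence between the posterior and its reflection through the origin. This linear growth cannot be improved. The first result rests on a product formula for the Polya-Gamma density. The second uses needle decompositions and the recent proof of the Kannan-Lovász-Simonovits conjecture. Both concern the rate: the constant in the associated total variation bound cannot be controlled by $s$ alone.

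**AMS 2000 subject classifications:** Primary 60J05; secondary 62F15.

**Keywords and phrases:** Polya-Gamma distribution, data augmentation algorithm, spectral gap, log-concavity, Poincaré inequality.

**Contents**

1. Introduction
2. The convergence rate of the chain
3. An explicit bound
4. A linear bound
5. Sharpness

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent binary responses with $\Pr(Y_i=1|\beta)=e^{x_i^T\beta}/(1+e^{x_i^T\beta})$, and give the coefficient vector $\beta$ a proper $\mathrm N_p(b,B)$ prior. Write $X$ for the matrix with rows $x_i^T$ and $y$ for the observed responses, and set

$$z=X^T\big(y-\tfrac12 1_n\big)+B^{-1}b,\qquad s=B^{1/2}z .$$

The posterior density can then be written as

$$\pi(\beta|y)\propto\exp\Big\{z^T\beta-\tfrac12\beta^TB^{-1}\beta\Big\}\prod_{i=1}^n\operatorname{sech}\big(x_i^T\beta/2\big).\tag{1.1}$$

It is symmetric about the origin if and only if $s=0$. This happens, for example, when $b=0$ and the successes and the failures have the same covariate totals.

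A standard method for exploring (1.1) is the data augmentation algorithm of Polson, Scott and Windle (2013). For $w\in(0,\infty)^n$, let $\Omega(w)=\operatorname{diag}(w)$, $\Sigma(w)=(X^T\Omega(w)X+B^{-1})^{-1}$ and $\mu(w)=\Sigma(w)z$. The Polya-Gamma distribution, $\mathrm{PG}(1,c)$, is recalled in Section 2.

---

One transition of the Polya-Gamma Gibbs sampler, from the state $\beta$:

1. Generate independent $W_i\sim\mathrm{PG}(1,|x_i^T\beta|)$, $i=1,\dots,n$.
2. Generate the new state from $\mathrm N_p\big(\mu(W),\Sigma(W)\big)$.

---

Let $\rho$ denote the convergence rate of this chain. We call $1/(1-\rho)$ its relaxation time. Choi and Hobert (2013) (hereafter C&H) established a minorization condition, which gives $\rho\le1-\delta$ with

$$\delta=\big(2e^{1/4}\big)^{-n}\;\big|I+\tfrac12BX^TX\big|^{-1/2}\;\exp\Big\{-\tfrac12s^Ts+\tfrac12z^T\big(\tfrac12X^TX+B^{-1}\big)^{-1}z\Big\}.$$

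The first factor penalizes a large sample, the second penalizes large covariates or a diffuse prior, and the third, which is at least $e^{-s^Ts/2}$, penalizes asymmetry. Are the first two penalties real? That is, if $s^Ts$ is held fixed, can the chain be made slow by any choice of $n$, $p$, $X$ and $B$?

Earlier work does not settle this. Rajaratnam and Sparks (2015) observed that $\delta$ vanishes exponentially fast as the problem grows, and Johndrow, Smith, Pillai and Dunson (2019) showed that the chain itself is slow when the responses are highly imbalanced. Davis and Hobert (2021) approximate $\rho$ numerically, and Brown and Khare (2026) strengthen the mode of convergence. The best general bound known to us is that of Lee and Zhang (2024), whose mixing time estimate corresponds to a relaxation time of order $1+\|X\|^2\lambda_{\max}(B)$. This quantity is unbounded even among models with $s=0$.

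In this paper, we show that the answer is no, and we find the order of the worst case. If $s=0$, then

$$\rho\le\frac{2}{2+\pi}<0.39,$$

whatever $n$, $p$, $X$ and $B$ may be. For general $s$, let $D=z^T\mathrm E[\beta|y]$. Since $\pi(\beta|y)/\pi(-\beta|y)=e^{2z^T\beta}$, the number $2D$ is the Kullback-Leibler divergence between the posterior and its reflection through the origin. We prove that there is an absolute constant $C$ such that

$$\frac1{1-\rho}\le C(1+D)\le C(1+s^Ts).\tag{1.2}$$

Both bounds in (1.2) are attained, up to a constant factor, by models with $n=p=2$. One consequence is that, for fixed data and a $\mathrm N_p(0,\sigma^2I)$ prior, the relaxation time grows at most linearly in $\sigma$, whereas the previous bound is quadratic.

The proof of (1.2) uses the Kannan-Lovász-Simonovits (KLS) inequality, which was established in a recent preprint of Bizeul, Klartag and Lehec (2026). The bound for $s=0$ does not use it. Neither bound can be obtained from a minorization condition on the whole space, as we show in Remark 5.2.

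Section 2 defines $\rho$ and collects two lemmas. Section 3 gives an explicit bound that covers the symmetric case, Section 4 contains the proof of (1.2), and Section 5 shows that (1.2) is sharp.

## 2. The convergence rate of the chain

The $\mathrm{PG}(1,0)$ distribution has density

$$g(w)=\frac1{\sqrt{2\pi w^3}}\sum_{k=0}^\infty(-1)^k(2k+1)e^{-(2k+1)^2/(8w)},\qquad w>0,\tag{2.1}$$

and Laplace transform $1/\cosh(\sqrt{t/2})$. For $c\ge0$, the $\mathrm{PG}(1,c)$ density is $\cosh(c/2)e^{-c^2w/2}g(w)$. As explained in C&H, the two steps of the algorithm are draws from the two conditionals of

$$\pi(\beta,w|y)\propto\exp\Big\{z^T\beta-\tfrac12\beta^T\Sigma(w)^{-1}\beta\Big\}\prod_{i=1}^ng(w_i).$$

Unless stated otherwise, $(\beta,W)$ has this joint density. We write $\psi_i=x_i^T\beta$ and $R(w)=z^T\Sigma(w)z$. Integrating out $\beta$ gives

$$\pi(w|y)\propto|\Sigma(w)|^{1/2}e^{R(w)/2}\prod_{i=1}^ng(w_i).\tag{2.2}$$

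Since $\Sigma(w)\preceq B$ and $\mathrm E[\beta|W]=\Sigma(W)z$, we have

$$0\le R(w)=\mu(w)^T\Sigma(w)^{-1}\mu(w)\le s^Ts,\qquad D=\mathrm E R(W)\in[0,s^Ts].\tag{2.3}$$

We also write $\phi$ for the $\mathrm N_p(Bz,B)$ density and $L(\beta)=\prod_i\operatorname{sech}(\psi_i/2)$, so that $\pi(\beta|y)\propto\phi(\beta)L(\beta)$.

Let $k^m(\beta|\beta')$ be the $m$-step transition density of the chain, and let $K$ be its Markov operator, which is self-adjoint. Define $\rho$ to be the norm of $K$ on the square integrable functions with posterior mean zero. By Liu, Wong and Kong (1994), $\rho$ is the squared maximal correlation between $\beta$ and $W$; that is,

$$\rho=\sup_f\frac{\operatorname{Var}\mathrm E[f(\beta)|W]}{\operatorname{Var}f(\beta)}=\sup_h\frac{\operatorname{Var}\mathrm E[h(W)|\beta]}{\operatorname{Var}h(W)}.\tag{2.4}$$

The suprema may be taken over bounded functions or over square integrable ones. Our first result confirms that $\rho$ is also the best rate in the uniform ergodicity bound.

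**Proposition 2.1.** *There is a finite $M$, depending on the model, such that, for all $m\ge1$,*

$$\sup_{\beta'}\int\big|k^m(\beta|\beta')-\pi(\beta|y)\big|\,d\beta\le M\rho^{m-1}.\tag{2.5}$$

*No such bound holds with a smaller number in place of $\rho$.*

The next two lemmas are used throughout. Let $\omega(c)=\tanh(c/2)/(2c)$, with $\omega(0)=1/4$.

**Lemma 2.1.** *If $V\sim\mathrm{PG}(1,c)$, then*

1. *$\mathrm EV=\omega(c)\le\min\{1/4,\,1/(2c)\}$ and $c^2\omega(c)\ge(c-1)/2$;*
2. *$c^2\operatorname{Var}V\le\omega(c)$;*
3. *$\mathrm E[1/V]\le4c+8$.*

*Proof.* The Laplace transform of $V$ is $\cosh(c/2)/\cosh(\sqrt{c^2+2t}/2)$, and differentiation gives the mean. The inequalities in part 1 follow from $\tanh u\le\min\{u,1\}$ and $c^2\omega(c)=c/2-c/(1+e^c)$. Next, $\omega'(c)=-c\operatorname{Var}V$, and $c\,\omega(c)$ is increasing, which proves part 2. Finally, integrating the Laplace transform over $t>0$ gives

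$$\mathrm E[1/V]=\int_c^\infty r\,\frac{\cosh(c/2)}{\cosh(r/2)}\,dr\le2\int_c^\infty re^{-(r-c)/2}\,dr=4c+8.\qquad\square$$

The second lemma is a two-block version of the Cramér-Rao argument of Andrieu and Power (2026, Theorem 2 and Remark 6).

**Lemma 2.2.** *Let $(U,V)$ be either $(\beta,W)$ or $(\log W,\beta)$, where the logarithm is taken componentwise. Suppose that the Fisher information about $u$ in the law of $V$ given $U=u$ is at most a positive definite matrix $G(u)$. If*

$$\operatorname{Var}f(U)\le T\,\mathrm E\big[\nabla f(U)^TG(U)^{-1}\nabla f(U)\big]$$

*for all bounded $C^1$ functions $f$, then $\rho/(1-\rho)\le T$.*

*Proof.* Let $h$ be bounded and put $f(u)=\mathrm E[h(V)|U=u]$. In both cases, the conditional laws form an exponential family whose natural parameter is a smooth function of $u$ and is interior to the natural parameter space. Thus $f$ is smooth, and $\nabla f(u)$ is the conditional covariance of $h(V)$ with the score. The Cauchy-Schwarz inequality gives $\nabla f^TG^{-1}\nabla f\le\operatorname{Var}(h(V)|U=u)$. Therefore

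$$\operatorname{Var}f(U)\le T\big\{\operatorname{Var}h(V)-\operatorname{Var}f(U)\big\},$$

and (2.4) yields $\rho\le T/(1+T)$. $\square$

*Proof of Proposition 2.1.* By reversibility and the Cauchy-Schwarz inequality, it suffices to bound $\int k^1(\beta|\beta')^2/\pi(\beta|y)\,d\beta$ uniformly in $\beta'$. Comparing normal densities, and using $L\le1$, we have

$$\pi(\beta|w,y)\le\phi(\beta)\big(|B|/|\Sigma(w)|\big)^{1/2}e^{s^Ts/2},\qquad\pi(\beta|y)\ge\phi(\beta)L(\beta).$$

Now $|\Sigma(w)|^{-1}$ is affine and nondecreasing in each $w_i$, and, given $\beta'$, the $W_i$ are independent with means at most $1/4$. Hence Jensen's inequality shows that we may take

$$M^2=e^{s^Ts}\,\big|I+\tfrac14BX^TX\big|\int\frac{\phi(\beta)}{L(\beta)}\,d\beta<\infty.$$

Conversely, suppose that the left side of (2.5) is at most $M'r^{m-1}$ for all $m$. The operator $f\mapsto K^mf-\mathrm Ef(\beta)$ then has norm at most $M'r^{m-1}$ on $L^\infty$. The same is true on $L^1$ by self-adjointness, and on $L^2$ by interpolation. Its norm on $L^2$ is $\rho^m$, so $\rho\le r$. $\square$

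## 3. An explicit bound

We begin with a bound that is crude for large $s$ but has small, explicit constants.

**Proposition 3.1.** *For all $n$, $p$, $X$, $y$, $b$ and $B$,*

$$\frac{\rho}{1-\rho}\le\frac2\pi\,(1+2s^Ts)\,e^{s^Ts/2}.$$

*In particular, if $s=0$, then $\rho\le2/(2+\pi)$.*

**Remark 3.1.** The asymptotic variance of the ergodic average of a square integrable function is at most $(1+\rho)/(1-\rho)$ times its posterior variance. When $s=0$, this factor is at most $1+4/\pi<2.3$. Thus the chain is within a factor of $2.3$ of independent sampling, however large or badly conditioned the design is.

C&H arranged their proof so as to avoid the series (2.1). Our proof depends on the fact that this series factors.

**Lemma 3.1.** *The function $\kappa(t)=-\log\{e^tg(e^t)\}$ satisfies $\kappa''(t)\ge\pi/4$ for all real $t$.*

*Proof.* Jacobi's identity (Hardy and Wright, 1979, Theorem 357) states that $\sum_{k\ge0}(-1)^k(2k+1)q^{k(k+1)/2}=\prod_{k\ge1}(1-q^k)^3$ for $|q|<1$. Taking $q=e^{-1/w}$ in (2.1) gives

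$$g(w)=(2\pi w^3)^{-1/2}e^{-1/(8w)}\prod_{k=1}^\infty\big(1-e^{-k/w}\big)^3.\tag{3.1}$$

Dedekind's function $\eta(iv)=e^{-\pi v/12}\prod_{k\ge1}(1-e^{-2\pi kv})$ satisfies $\eta(i/v)=\sqrt v\,\eta(iv)$ for $v>0$ (Apostol, 1990, Theorem 3.1). With $v=2\pi w$, this turns (3.1) into

$$g(w)=2\pi\,e^{-\pi^2w/2}\prod_{k=1}^\infty\big(1-e^{-4\pi^2kw}\big)^3.\tag{3.2}$$

For $a>0$, the derivative of $t\mapsto-\log(1-e^{-ae^t})$ is $-x/(e^x-1)$, where $x=ae^t$. This is increasing in $t$, so the function is convex, as is its reflection under $t\mapsto-t$. Hence (3.1) gives $\kappa''(t)\ge e^{-t}/8$, and (3.2) gives $\kappa''(t)\ge\pi^2e^t/2$. The geometric mean of these two bounds is $\pi/4$. $\square$

*Proof of Proposition 3.1.* Let $t=\log w$. By (2.2), the density of $\log W$ is proportional to $\nu(t)e^{R(w)/2}$, where $\nu$ is the probability density given by

$$\nu(t)\propto\exp\Big\{-\sum_{i=1}^n\kappa(t_i)-\frac12\log\Big|B^{-1}+\sum_{i=1}^ne^{t_i}x_ix_i^T\Big|\Big\}.$$

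By the Cauchy-Binet formula, the determinant is a linear combination, with nonnegative coefficients, of the functions $\exp\{\sum_{i\in J}t_i\}$, $J\subseteq\{1,\dots,n\}$. Its logarithm is therefore convex in $t$. By Lemma 3.1, the Hessian of $-\log\nu$ is at least $(\pi/4)I$, and the Brascamp and Lieb (1976) inequality gives $\operatorname{Var}_\nu f\le(4/\pi)\mathrm E_\nu\|\nabla f\|^2$.

The factor $e^{R/2}$ lies between $1$ and $e^{s^Ts/2}$. Writing the variance as $\inf_a\mathrm E(f-a)^2$, we conclude that

$$\operatorname{Var}f(\log W)\le\frac4\pi\,e^{s^Ts/2}\,\mathrm E\|\nabla f(\log W)\|^2.\tag{3.3}$$

It remains to bound the Fisher information about $t$ in $\pi(\beta|w,y)$. Up to centering, the score for $t_i$ is $-\zeta_i^2/2$, where $\zeta=\Omega^{1/2}X\beta$. Given $w$, the vector $\zeta$ is normal with mean $\bar\zeta=\Omega^{1/2}X\mu$ and covariance $H=\Omega^{1/2}X\Sigma X^T\Omega^{1/2}$. We have $0\preceq H\preceq I$ and, by (2.3), $\|\bar\zeta\|^2\le R(w)\le s^Ts$. Thus, for $a\in\mathbb R^n$ and $\Lambda=\operatorname{diag}(a)$,

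$$\operatorname{Var}\big(\tfrac12\zeta^T\Lambda\zeta\,\big|\,w\big)=\tfrac12\operatorname{tr}(\Lambda H\Lambda H)+\bar\zeta^T\Lambda H\Lambda\bar\zeta\le\big(\tfrac12+s^Ts\big)\|a\|^2.$$

The result now follows from (3.3) and Lemma 2.2 with $G=(\frac12+s^Ts)I$. $\square$

**Remark 3.2.** The convexity of the log-determinant in $t$ was combined with the Brascamp-Lieb inequality by Brydges and Spencer (2012) in their work on gradient fields. Barthe and Klartag (2020) used Gaussian mixtures to obtain Euclidean Poincaré inequalities, with a logarithmic dependence on dimension, for symmetric densities that resemble (1.1). Neither result concerns a Gibbs sampler.

## 4. A linear bound

The factor $e^{s^Ts/2}$ in Proposition 3.1 arises because we treated $e^{R/2}$ as an arbitrary bounded perturbation. To remove it, we work with $\beta$, whose posterior is log-concave for every $s$.

**Proposition 4.1.** *There is an absolute constant $C$ such that, for all $n$, $p$, $X$, $y$, $b$ and $B$,*

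$$\frac1{1-\rho}\le C(1+D)\le C(1+s^Ts).$$

*If $b=0$, then we also have $D\le\sqrt{3n\,s^Ts/2}$.*

**Remark 4.1.** For the $\mathrm N_p(0,\sigma^2I)$ prior, the last statement gives a relaxation time of order at most $1+\sigma\sqrt n\,\|X^T(y-\frac121_n)\|$. Remark 5.1 shows that the dependence on $\sigma$ is sharp.

We use three facts about log-concave distributions. Below, $C_0$ and $C_1$ are absolute constants.

* **(F1)** If $\xi$ is a log-concave random vector with covariance matrix $\Gamma$, and $u$ is 1-Lipschitz, then $\operatorname{Var}u(\xi)\le C_0\lambda_{\max}(\Gamma)$. This is the KLS inequality (Bizeul, Klartag and Lehec, 2026, Theorem 1.1; see also Balasubramanian and Kasiviswanathan, 2026).
* **(F2)** If $\xi$ is a log-concave random variable, then $\mathrm E\xi^2\le C_1(\mathrm E|\xi|)^2$ (Borell, 1974).
* **(F3)** If $q$ is a log-concave density on the line, with distribution function $Q$ and variance $\sigma^2$, then $\min\{Q,1-Q\}\le\sqrt3\,\sigma q$ wherever $q>0$ (Bobkov, 1999, Proposition 4.1).

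Replacing (F1) by the published bound of Klartag (2023) gives Proposition 4.1 with $C\log(p+1)$ in place of $C$.

The first lemma splits the posterior into one-dimensional pieces, called needles, each of which retains the factor $L$. For a positive definite matrix $A$, let $\|v\|_A=(v^TAv)^{1/2}$.

**Lemma 4.1.** *Let $A$ be positive definite, and let $E$ be a Borel set with posterior probability $\alpha\in(0,1)$. There is a function $u$ that is 1-Lipschitz for $\|\cdot\|_A$, and a representation of the posterior as a mixture $\int P_I\,\nu(dI)$ of probability measures, such that the following hold for almost every $I$.*

1. *$P_I$ is the law of $\beta_I+te_I$, where $\|e_I\|_A=1$ and $t$ has a density on an open interval that is proportional to $e^{-V_I(t)}L(\beta_I+te_I)$, with $V_I$ smooth and convex.*
2. *$u(\beta_I+te_I)=t$ on this interval.*
3. *$P_I(E)=\alpha$.*

*Proof.* If $p=1$, the whole line serves as a single needle. For $p\ge2$, we use Theorems 1.2 and 1.5 of Klartag (2017), which state the following in the Euclidean case. Let $\gamma$ have a smooth, positive, log-concave density, and suppose that $\int f\,d\gamma=0$ and $\int(1+\|\beta\|)|f|\,d\gamma<\infty$. Then there is a 1-Lipschitz function $u$ and a disintegration of $\gamma$ into measures $\gamma_I$, almost all of which satisfy $\int f\,d\gamma_I=0$ and have one of two forms. Either $\gamma_I$ is carried by a point, or it has a smooth log-concave density on an interval of a line along which $u$ increases at unit speed.

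Apply this with the norm $\|\cdot\|_A$, the measure $\gamma(d\beta)=\phi(\beta)\,d\beta$, and $f=(1_E-\alpha)L$. Since $f$ never vanishes, point masses do not occur. Let $P_I$ be the normalization of $L\,d\gamma_I$, and absorb the normalizing constants into the mixing measure. $\square$

The weight $\omega(|\psi_i|)$ is of order $1/|\psi_i|$, except near $\psi_i=0$. The next lemma shows that the indices for which a needle is near $\psi_i=0$ contribute only a constant in total, because each of them bends the log-density.

**Lemma 4.2.** *Let $\psi_i(t)=c_i+a_it$, and let $q(t)\propto e^{-V(t)}\prod_i\operatorname{sech}(\psi_i(t)/2)$ be a density on an open interval, where $V$ is smooth and convex. Let $Q$ be its distribution function and $r(t)=\min\{Q(t),1-Q(t)\}/q(t)$. Then, for every $t$ in the interval and every set of indices $J$,*

$$r(t)^2\sum_{i\in J}a_i^2\,\omega(|\psi_i(t)|)\le103+4r(t)\sum_{i\in J}|a_i|.$$

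*Proof.* Fix $t$, and write $r=r(t)$ and $\psi_i=\psi_i(t)$. Let $U=-\log q$, with $U=\infty$ outside the interval, and put $\lambda=U'(t)$. The function $\Delta(x)=U(t+x)-U(t)-\lambda x$ is convex and nonnegative, with $\Delta(0)=0$. By the definition of $r$, for both choices of sign,

$$r\le\int_0^\infty\exp\{\mp\lambda x-\Delta(\pm x)\}\,dx.\tag{4.1}$$

Dropping $\Delta$ shows that $|\lambda|\le1/r$. Suppose that $\Delta(r/4)\ge1$. Then $\Delta(x)\ge4x/r$ for $x\ge r/4$, and the integral in (4.1) with the upper signs is at most

$$\int_0^{r/4}e^{x/r}dx+\int_{r/4}^\infty e^{-3x/r}dx=r\big(e^{1/4}-1+\tfrac13e^{-3/4}\big)<r,$$

which is a contradiction. The same argument applies on the other side, so

$$U(t+r/4)+U(t-r/4)-2U(t)=\Delta(r/4)+\Delta(-r/4)<2.$$

Put $d_i=r|a_i|/4$. Using the convexity of $V$ and the identity $\cosh(a+b)\cosh(a-b)=\cosh^2a+\sinh^2b$, we obtain

$$\prod_i\Big(1+\frac{\sinh^2(d_i/2)}{\cosh^2(\psi_i/2)}\Big)<e^2.$$

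Let $N=\{i:|\psi_i|\le d_i/2\}$. For $i\in N$, we have $\sinh(d_i/2)/\cosh(\psi_i/2)\ge2\sinh(d_i/4)\ge d_i/2$. Hence $\sum_{i\in N}d_i^2/4<e^2-1$. Since $\omega\le1/4$,

$$r^2\sum_{i\in N}a_i^2\,\omega(|\psi_i|)\le4\sum_{i\in N}d_i^2<16(e^2-1)<103.$$

For $i\notin N$, we have $r^2a_i^2\,\omega(|\psi_i|)\le r^2a_i^2/(2|\psi_i|)\le4r|a_i|$. $\square$

We now bound $\rho$ in terms of the posterior covariance matrix, $\Gamma$. The device of showing that at least half of the needles are short comes from Klartag (2017, Section 5).

**Lemma 4.3.** *For $J\subseteq\{1,\dots,n\}$, let $A=B^{-1}+\frac14\sum_{i\notin J}x_ix_i^T$ and*

$$T=103+3C_0\,\lambda_{\max}\big(A^{1/2}\Gamma A^{1/2}\big)+7\sum_{i\in J}\big(x_i^T\Gamma x_i\big)^{1/2}.$$

*Then $\rho/(1-\rho)\le128\,T$.*

*Proof.* Let $G(\beta)=B^{-1}+\sum_{i=1}^n\omega(|\psi_i|)x_ix_i^T$, and write $|\nabla f|_*=(\nabla f^TG^{-1}\nabla f)^{1/2}$. The Fisher information about $\beta$ in $\pi(w|\beta,y)$ is $\sum_i\psi_i^2\operatorname{Var}(W_i|\beta)x_ix_i^T$, which is at most $G(\beta)$ by Lemma 2.1. By Lemma 2.2, it therefore suffices to prove that

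$$\operatorname{Var}f(\beta)\le128\,T\;\mathrm E|\nabla f|_*^2\tag{4.2}$$

for all bounded $C^1$ functions $f$.

Fix a Borel set $E$ with posterior probability $\alpha\in(0,1)$, and take the decomposition of Lemma 4.1. On the needle $I$, define $q$, $Q$ and $r$ as in Lemma 4.2, and let $\sigma_I^2$ be the variance of $t$. Since $G\preceq A+\sum_{i\in J}\omega(|\psi_i|)x_ix_i^T$, Lemma 4.2 and (F3) show that, everywhere on the needle,

$$r^2\,e_I^TGe_I\le T_I:=103+3\sigma_I^2+7\sum_{i\in J}\sigma_I|x_i^Te_I|.\tag{4.3}$$

Under $P_I$, the variance of $u$ is $\sigma_I^2$, and the standard deviation of $\psi_i$ is $\sigma_I|x_i^Te_I|$. The law of total variance, together with (F1) applied to $A^{1/2}\beta$, gives

$$\int\sigma_I^2\,d\nu\le\operatorname{Var}u(\beta)\le C_0\lambda_{\max}\big(A^{1/2}\Gamma A^{1/2}\big),\qquad\int\sigma_I|x_i^Te_I|\,d\nu\le\big(x_i^T\Gamma x_i\big)^{1/2}.$$

Thus $\int T_I\,d\nu\le T$, and the needles with $T_I\le2T$ have $\nu$-measure at least $1/2$.

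Let $f$ be $C^1$ with values in $[0,1]$, and let $\xi$ and $\xi'$ be independent draws from $P_I$. By (4.3) and the inequality $Q(1-Q)\le rq$,

$$\mathrm E|f(\xi)-f(\xi')|\le2\int|e_I^T\nabla f|\,Q(1-Q)\,dt\le2\sqrt{T_I}\int|\nabla f|_*\,dP_I.$$

Because $P_I(E)=\alpha$, the left side is at least $2\alpha(1-\alpha)-2\int|f-1_E|\,dP_I$. Integrating over the needles with $T_I\le2T$ gives

$$\sqrt{2T}\;\mathrm E|\nabla f|_*\ge\tfrac12\alpha(1-\alpha)-\mathrm E|f-1_E|.\tag{4.4}$$

This holds trivially when $\alpha$ is $0$ or $1$, so it holds for every Borel set $E$.

The passage from (4.4) to (4.2) is Cheeger's argument. Let $h\ge0$ be bounded and $C^1$, with $\Pr(h>0)\le1/2$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\ell>0$, apply (4.4) to $E=\{h>\ell\}$ and $f_{\ell,\epsilon}=\chi((h-\ell)/\epsilon)$. Since $f_{\ell,\epsilon}\to1_E$ pointwise as $\epsilon\downarrow0$,

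$$\liminf_{\epsilon\downarrow0}\sqrt{2T}\;\mathrm E|\nabla f_{\ell,\epsilon}|_*\ge\tfrac14\Pr(h>\ell).$$

Moreover, $\int_0^\infty|\nabla f_{\ell,\epsilon}|_*\,d\ell\le|\nabla h|_*$. Fatou's lemma therefore gives $\mathrm Eh\le4\sqrt{2T}\,\mathrm E|\nabla h|_*$.

Finally, let $f$ be bounded and $C^1$, with median $a$. Taking $h=(f-a)_+^2$ and using the Cauchy-Schwarz inequality, we find that

$$\mathrm E(f-a)_+^2\le128\,T\;\mathrm E\big[|\nabla f|_*^2\,1_{\{f>a\}}\big].$$

Adding the corresponding inequality for $(a-f)_+^2$ proves (4.2). $\square$

*Proof of Proposition 4.1.* We apply Lemma 4.3 with a set $J$ that contains every index for which $\psi_i$ is typically large. Define $\theta_i=\mathrm E[W_i\,(x_i^T\mu(W))^2]$. By (2.3),

$$\sum_{i=1}^n\theta_i=D-\mathrm E\big[\mu(W)^TB^{-1}\mu(W)\big]\le D.\tag{4.5}$$

We compute $\mathrm E[W_i\psi_i^2]$ in two ways. Conditioning on $\beta$ and using Lemma 2.1 shows that it is at least $(\mathrm E|\psi_i|-1)/2$. Conditioning on $W$ shows that it equals $\theta_i+\mathrm E[W_i\,x_i^T\Sigma(W)x_i]$, which is at most $\theta_i+1$. Hence

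$$\mathrm E|\psi_i|\le2\theta_i+3.\tag{4.6}$$

Let $J=\{i:\theta_i>1\}$. Linear functions of $\beta$ have log-concave distributions, so (F2), (4.5) and (4.6) give

$$\sum_{i\in J}\big(x_i^T\Gamma x_i\big)^{1/2}\le\sqrt{C_1}\sum_{i\in J}\mathrm E|\psi_i|\le5\sqrt{C_1}\,D.\tag{4.7}$$

For $i\notin J$, we have $\mathrm E|\psi_i|\le5$, and Lemma 2.1 yields $\mathrm E[1/W_i]\le28$.

We next bound $\Gamma$. Fix $v\in\mathbb R^p$, and abbreviate $\Sigma(W)$ to $\Sigma$. Given $W$, the second moment of $v^T\beta$ is

$$v^T\Sigma v+(v^T\Sigma z)^2\le(v^T\Sigma v)\{1+R(W)\}.$$

By (F2) and the Cauchy-Schwarz inequality,

$$v^T\Gamma v\le C_1\big(\mathrm E|v^T\beta|\big)^2\le C_1(1+D)\,\mathrm E[v^T\Sigma v].\tag{4.8}$$

Write $v=Aa$. For any $c\in\mathbb R^p$, we have $v^Tc=a^TB^{-1}c+\frac14\sum_{i\notin J}(x_i^Ta)(x_i^Tc)$, so

$$(v^Tc)^2\le\Big\{a^TB^{-1}a+\sum_{i\notin J}\frac{(x_i^Ta)^2}{16W_i}\Big\}\;c^T\Sigma^{-1}c.$$

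The choice $c=\Sigma v$ shows that $v^T\Sigma v$ is at most the expression in braces. Since $\mathrm E[1/W_i]\le28$ for $i\notin J$, it follows that $\mathrm E[v^T\Sigma v]\le7a^TAa=7v^TA^{-1}v$. Combining this with (4.8), we obtain

$$\lambda_{\max}\big(A^{1/2}\Gamma A^{1/2}\big)\le7C_1(1+D).\tag{4.9}$$

By (4.7) and (4.9), the constant in Lemma 4.3 satisfies

$$T\le103+21C_0C_1(1+D)+35\sqrt{C_1}\,D.$$

Together with (2.3), this proves the first assertion.

Now suppose that $b=0$. Then (4.6) gives

$$D=\sum_{i=1}^n\big(y_i-\tfrac12\big)\mathrm E\psi_i\le\sum_{i=1}^n\theta_i+\frac{3n}2,$$

and (4.5) implies that $\mathrm E\|B^{-1/2}\mu(W)\|^2\le3n/2$. Since $D=\mathrm E[s^TB^{-1/2}\mu(W)]$, the second assertion follows from the Cauchy-Schwarz inequality. $\square$

**Remark 4.2.** Neither $D$ nor $\|X\|^2\lambda_{\max}(B)$ is always the smaller quantity, but Lemma 4.3 contains both bounds on the rate. Indeed, the Brascamp-Lieb inequality gives $\Gamma\preceq B$, so the choice $J=\emptyset$ yields a relaxation time of order at most $1+\lambda_{\max}(XBX^T)$. Lee and Zhang (2024) also control the dependence of the mixing time on a warm start, which we do not attempt to improve.

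**Remark 4.3.** Suppose that the prior is flat and the posterior is proper. Wang and Roy (2018) proved that the chain is then geometrically ergodic. With $\rho$ defined by (2.4) and $z=X^T(y-\frac121_n)$, the bound $1/(1-\rho)\le C(1+D)$ continues to hold.

To see this, take $\mathrm N_p(0,\sigma^2I)$ priors and let $\sigma\to\infty$. The unnormalized joint densities increase to that of the flat prior model. Hence the joint laws converge in total variation, and $D$ converges because the limiting posterior, being log-concave, has a finite mean. For bounded $f$ and $h$, the inequality $\operatorname{Var}f(\beta)\le C(1+D)\,\mathrm E\{f(\beta)-h(W)\}^2$ passes to the limit. It remains to take $h$ to be the conditional expectation of $f(\beta)$ given $W$ in the limiting model.

## 5. Sharpness

By (2.4), every nonconstant square integrable $f$ provides the lower bound

$$\frac1{1-\rho}\ge\frac{\operatorname{Var}f(\beta)}{\mathrm E\operatorname{Var}(f(\beta)|W)}.\tag{5.1}$$

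Two observations are enough to make the right side as large as Proposition 4.1 allows.

**Proposition 5.1.** *For every $S\ge0$, there is a model with $n=p=2$ and $s^Ts=S$ for which $1/(1-\rho)\ge(1+S)/30000$. Hence the largest relaxation time among all models with $s^Ts=S$ is of exact order $1+S$.*

*Proof.* If $S\le4$, any model with $s^Ts=S$ will do. Otherwise, let $a=S/4>1$, $X=I$ and $y=(1,1)^T$. Write $\beta=(\xi+\eta,\xi-\eta)^T$, and choose the prior under which $\xi\sim\mathrm N(a,a)$ and $\eta\sim\mathrm N(0,a^2)$ are independent. Then $b=a1_2$ and $B1_2=2a1_2$, so $z=1_2$ and $s^Ts=4a=S$.

The likelihood is even in $\eta$, is at most $1$, and is at least $1/4$ when $\xi\ge|\eta|$. The prior probabilities of $\{\xi\ge a,\ |\eta|\le a\}$ and $\{\xi\ge a,\ a/2\le|\eta|\le a\}$ exceed $0.34$ and $0.149$, respectively. The marginal likelihood therefore lies between $1/12$ and $1$, and

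$$\operatorname{Var}\eta=\mathrm E\eta^2\ge\frac14\cdot\frac{a^2}4\cdot0.149\ge\frac{a^2}{110}.$$

The prior mean of $|\beta_i|$ is at most $2a$, so its posterior mean is at most $24a$. Lemma 2.1 then gives $\mathrm E[1/W_i]\le104a$. Since $\Sigma(w)\preceq\Omega(w)^{-1}$,

$$\mathrm E\operatorname{Var}(\eta|W)\le\tfrac14\mathrm E\big[1/W_1+1/W_2\big]\le52a.$$

By (5.1), $1/(1-\rho)\ge a/5720$, and the result follows because $1+S\le5a$. $\square$

**Remark 5.1.** Since $D\le s^Ts$, Proposition 5.1 shows that the bound in terms of $D$ is also sharp. That bound is attained with a centered prior as well. Take $n=p=1$, $x_1=y_1=1$, $b=0$ and $B=\sigma^2$. Even functions of $\beta$ have the same prior and posterior means, so $\operatorname{Var}\beta\ge(1-2/\pi)\sigma^2$ and $D\le\sigma/2$. Lemma 2.1 gives $\mathrm E\operatorname{Var}(\beta|W)\le4\sigma+8$. By (5.1) and Proposition 4.1, the relaxation time is of exact order $1+\sigma$.

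**Remark 5.2.** Take $n=p=1$, $x_1=y_1=1$ and $b=-B/2$, so that $s=0$, and let $B\to\infty$. The posterior density converges to $\operatorname{sech}(\beta/2)/(2\pi)$, and its second and fourth moments converge to $\pi^2$ and $5\pi^4$. This example has two consequences.

First, $\beta$ is a centered normal variable given $W$, so the choice $f(\beta)=\beta^2$ in (2.4) gives

$$\rho\ge\frac{\frac13\mathrm E\beta^4-(\mathrm E\beta^2)^2}{\mathrm E\beta^4-(\mathrm E\beta^2)^2}\longrightarrow\frac16.$$

The supremum of $\rho$ over all models with $s=0$ therefore lies between $1/6$ and $2/(2+\pi)$.

Second, start the chain at $\beta'=B$. If the absolute value of the current state tends to infinity in probability, then $W\to0$ in probability by Lemma 2.1. The variance $(W+1/B)^{-1}$ of the next state then diverges, and so does the absolute value of that state. By induction, for every fixed $m$, the left side of (2.5) tends to $2$. Thus the constant $M$ in (2.5) cannot be bounded in terms of $s$ alone. Moreover, any constant $\delta$ in a minorization of $k^m$ on the whole space must tend to zero, since such a minorization bounds the left side of (2.5) by $2(1-\delta)$. C&H raised the possibility of a minorization condition with a larger constant. The example shows that none, for any fixed number of steps, can yield Proposition 3.1 or Proposition 4.1.
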